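\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\x}{\mathbf x}
\newcommand{\e}{\mathbf e}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Composite Learning Control With Smooth Nonlinear Parameterization Under Interval Excitation of a Prescribed Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Composite learning makes tracking and parameter errors converge exponentially after one interval of excitation, provided that the uncertainty is linear in its parameters. This paper treats every matched uncertainty that is locally Lipschitz together with its parameter gradient. No separability, monotonicity, convexity or analyticity is assumed. Given an excitation level $\mu$ and bounds on the parameters, the initial state and the reference, a finite-order state-feedback controller is constructed that uses no state derivative. Once the level $\mu$ has been reached, both errors converge exponentially at a rate independent of $\mu$. For $n$ plant states, $N$ parameters and a parameter gradient of smoothness $k$, the controller has $O(\mu^{-\min\{n,N\}/k})$ states. For $n\ge2$, this order is the best possible in the worst case among piecewise continuous estimators that only observe the plant. For some infinitely smooth uncertainty, no such estimator of finite order works at all levels. The design is applied to an inverted pendulum with a detent at an unknown angle.
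\end{abstract}

\section{Introduction}

In \emph{model reference adaptive control}, parameter convergence has classically required persistent excitation (PE), even when prediction errors are added to the update law \cite{Slotine}. \emph{Concurrent learning} \cite{Chowdhary} and \emph{composite learning} \cite{Pan} reuse past data instead. Pan, Pan and Yu \cite{Pan} proved exponential convergence under interval excitation (IE) for linearly parameterized uncertainties, assuming that one state derivative is reconstructed exactly. Later work removed the derivative \cite{Cho,Parikh}, made the rate independent of the excitation level \cite{Glushchenko}, and treated partial excitation \cite{Shen}. All these results rely on linearity in the parameters.

Less is known about nonlinear parameterizations. Broad classes can be identified under nonlinear versions of PE \cite{Cao,Grip,Tyukin,Chong}, and a recent general result on stochastic tracking dispenses with both excitation and parameter convergence \cite{Li}. Under IE, the closest results known to us are the following. Ortega, Romero and Aranovskiy \cite{Ortega1} obtain global exponential convergence for separable regressions $\phi(t)^T\mathcal G(W)$ with a monotonicity condition on $\mathcal G$. Two special nonseparable classes are handled in \cite{Ortega2}. Hart \emph{et al.} \cite{Hart} treat deep networks and obtain convergence to a neighborhood of the ideal weights.

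This paper proves exact exponential convergence under IE with no structural condition on the parameterization beyond a locally Lipschitz gradient (Theorem 1). It also determines, up to a constant factor, the worst-case number of states that an observing estimator needs for this task when $n\ge2$ (Theorem 2). The generality has a price. Unlike \cite{Pan}, the design needs a prescribed excitation level, and Theorem 2 shows that observing estimators of finite order cannot avoid this. The design is semiglobal in the plant state, although global over the parameter set. It also includes a finite grid test whose cost is exponential in the number of parameters. For linear parameterizations the existing designs remain preferable.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm. A function is of class $\mathcal C^{k-1,1}$ if its derivatives of orders $0,\dots,k-1$ exist and are locally Lipschitz. This class contains $\mathcal C^k$. An $\ell$-net of a set is a finite subset within distance $\ell$ of each of its points. A maximum over the empty set is zero.

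\section{Problem Formulation}

The plant and the reference model are
\begin{align}
\dot\x&=\Lambda\x+\bm b\big(f(\x,W^*)+u+d\big),\label{plant}\\
\dot\x_r&=A_r\x_r+\bm b_r r,\label{ref}
\end{align}
where $\x\in\R^n$ is measured, $u\in\R$, $\bm b=[0,\dots,0,1]^T$, and $A_r$ is Hurwitz. The reference $r$ is bounded and piecewise continuous. The disturbance $d$ is measurable with $|d|\le\delta\le1$. The matrix $\Lambda$ and the function $f$ are known. The constant $W^*$ is an unknown point of $\Omega:=\{W\in\R^N:\|W\|\le c_w\}$.

As in \cite{Pan}, put $\x_{re}:=[\x_r^T,r]^T$ and let $\bm k_e,\bm k_r$ be gains such that $A:=\Lambda-\bm b\bm k_e^T$ is Hurwitz and
\begin{equation*}
\bm b\bm k_r^T\x_{re}=(A_r-\Lambda)\x_r+\bm b_rr .
\end{equation*}
Let $P,Q>0$ satisfy $A^TP+PA=-Q$. For an estimate $\hat W$, write $\tilde W:=W^*-\hat W$, $\e:=\x-\x_r$ and $s:=\e^TP\bm b$.

\textbf{Assumption 1}: The function $f$ is locally Lipschitz, and the regression function $\Phi:=\nabla_Wf$ is of class $\mathcal C^{k-1,1}$ in $(\x,W)$ for an integer $k\ge1$. Bounds on $\|\x(0)\|$, $\|\x_r(0)\|$ and $|r|$ are known.

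Put $m:=\min\{n,N\}$ and $D(\x,W):=f(\x,W)-f(\x,W^*)$.

\textbf{Definition 1}: A trajectory $\x(\cdot)$ is of \emph{IE with level $\mu>0$ up to $T_e$} if
\begin{equation}\label{IE}
\max_{0\le t\le T_e}|D(\x(t),W)|\ge\mu\|W-W^*\|,\quad\forall W\in\Omega .
\end{equation}

For $f=W^T\Phi(\x)$, the condition $\int_{T_e-\tau_d}^{T_e}\Phi\Phi^Tdt\ge\sigma I$ of \cite{Pan} implies (\ref{IE}) with $\mu=\sqrt{\sigma/\tau_d}$. Definition 1 does not restrict the length of the exciting interval. Given $\mu\in(0,1]$, but not $T_e$, we seek a finite-order controller under which (\ref{IE}) and $d=0$ imply exponential convergence of $\e$ and $\tilde W$.

\section{Composite Learning Control Strategy}

\subsection{Review of Previous Results}

For $f=W^T\Phi(\x)$ and $d=0$, the prediction error of \cite{Pan} is $\bm\epsilon=\Theta_e\tilde W$, where $\Theta_e$ is the integral of $\Phi\Phi^T$ over the most exciting window. If $\Theta_e\ge\sigma I$ and $\dot e_n$ is available, then \cite[Th.~1]{Pan} shows that
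\begin{equation}\label{V}
V:=\e^TP\e/2+\|\tilde W\|^2/(2\gamma)
\end{equation}
decays after $T_e$ at the rate $\min\{\lambda_{\min}(Q)/\lambda_{\max}(P),2\gamma k_w\sigma\}$, where $\gamma,k_w>0$ are gains.

Three steps of that design fail for a general $f$. A Gram matrix no longer summarizes the past. An integral of $f(\x(t),W)$ over a past window cannot be evaluated at a new $W$ from finitely many stored integrals, so the usual way of avoiding derivatives is lost. Finally, the fitting error can have spurious local minima. We address these in turn by selecting samples, by holding the input while a sample is taken, and by localizing $W^*$ before applying a Newton-type correction.

\subsection{Control Structure}

Let $\kappa(\x)$ be a locally Lipschitz upper bound for the Lipschitz constant of $\Phi(\x,\cdot)$ on $\Omega$. Define
\begin{align}
u_c&:=-\bm k_e^T\e+\bm k_r^T\x_{re}-f(\x,\hat W)-\frac{2c_w^2}{k_w}\kappa^2(\x)s,\label{uc}\\
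\dot{\hat W}&=\gamma\,\mathrm{proj}\big(s\Phi(\x,\hat W)+k_w\bm\epsilon\big),\quad\hat W(0)\in\Omega.\label{law}
\end{align}
The last term of (\ref{uc}) is a nonlinear damping term \cite{KKK}. For linear parameterizations one can take $\kappa=0$, which gives the control law of \cite{Pan}. The input is $u=u_c$ except on finitely many \emph{hold periods}. The prediction error $\bm\epsilon$, defined in (\ref{eps}) below, is Lipschitz in $\hat W$ and satisfies $\|\bm\epsilon\|\le2c_w$.

The operator proj removes the outward normal component of its argument when $\hat W\in\partial\Omega$. It keeps $\hat W$ in $\Omega$ and satisfies $\tilde W^T\mathrm{proj}(v)\ge\tilde W^Tv$. Since $\Omega$ is convex, the closed loop has unique absolutely continuous local solutions \cite{Brezis}.

Outside the hold periods,
\begin{equation*}
\dot\e=A\e+\bm b\big(f(\x,W^*)-f(\x,\hat W)-2c_w^2\kappa^2s/k_w+d\big).
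\end{equation*}
The difference $f(\x,W^*)-f(\x,\hat W)-\Phi(\x,\hat W)^T\tilde W$ has modulus at most $\kappa\|\tilde W\|^2/2\le c_w\kappa\|\tilde W\|$. With $c_d:=\|P\bm b\|^2/\lambda_{\min}(Q)$, Young's inequality gives
\begin{align*}
c_w\kappa|s|\|\tilde W\|&\le2c_w^2\kappa^2s^2/k_w+k_w\|\tilde W\|^2/8,\\
sd&\le\e^TQ\e/4+c_d\delta^2 .
\end{align*}
Hence, with
\begin{equation}\label{ks}
k_s:=\tfrac12\min\{\lambda_{\min}(Q)/\lambda_{\max}(P),\ \gamma k_w\},
\end{equation}
we have outside the hold periods
\begin{align}
\dot V&\le-k_sV+k_w\big(\tfrac38\|\tilde W\|^2-\tilde W^T\bm\epsilon\big)+c_d\delta^2\label{dV}\\
&\le-k_sV+6k_wc_w^2+c_d\delta^2.\label{dV2}
\end{align}

Let $V_0$ be a known upper bound for both $V(0)$ and $(6k_wc_w^2+c_d)/k_s$. Let $R$ be a known number such that $V\le V_0+1$ implies $\|\x\|\le R$. The estimates that follow are derived on an interval $[0,T)$ on which $V\le V_0+1$. The proof of Theorem 1 will show that $T=\infty$.

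The letter $c$ denotes positive constants that may change from line to line. They may depend on the data fixed so far, with $f$ entering through its bounds and Lipschitz constants on $\{\|\x\|\le R+1\}\times\Omega$. They do not depend on $\mu$, $\delta$, $W^*$, $T_e$ or the sampling period. In particular, $|u|,\|\dot\x\|,|\dot V|\le c$, also on the hold periods, where $u$ equals an earlier value of $u_c$.

\subsection{Data Recording}

We first recall a selection rule for vectors. Constant-size summaries of this kind, and the doubling idea behind them, are due to Chan \cite{Chan}. A proof is included because the number of updates is also needed.

\textbf{Lemma 1}: For each dimension $p$ there is $C_p\ge1$ with the following property. Given $B,\eta>0$, there is a rule that reads vectors $v\in\R^p$ with $\|v\|\le B$ one at a time and retains some of them in $2^p-1$ slots, which are its only memory. At all times, every vector $v$ read so far satisfies
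\begin{equation}\label{dom}
|a^Tv|\le C_p\Big(\max_{v'\,\mathrm{retained}}|a^Tv'|+\eta\|a\|\Big),\quad\forall a\in\R^p.
\end{equation}
A newly read vector is retained at most $C_p\log(2+B/\eta)$ times.

\emph{Proof:} We use induction on $p$, the case $p=0$ being trivial. One slot holds a pivot $\pi$, initially absent, in which case we set $\pi_1=0$. To \emph{reduce} $v$ means to form $v-(v_1/\pi_1)\pi$, or to replace $v_1$ by zero if there is no pivot.

If a new vector has $|v_1|>\max\{2|\pi_1|,\eta\}$, it becomes the pivot, and the old pivot, if any, is reduced against it. Otherwise the new vector is reduced. The multiplier has modulus at most $1/2$ in the first case and at most $2$ in the second. Reduced vectors have first entry zero and norm at most $3B$. Pass them to the rule for dimension $p-1$. For each reduced vector that it retains, store the at most two vectors from which it was formed. This uses $1+2(2^{p-1}-1)$ slots.

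Let $\Sigma$ be the bracket in (\ref{dom}). Retained reduced vectors satisfy $|a^Tv|\le3\Sigma$, so all reduced vectors satisfy $|a^Tv|\le E:=4C_{p-1}\Sigma$. Consecutive pivots satisfy $|a^T\pi|\le|a^T\pi^+|/2+E$. Going backwards from the current pivot, every pivot has $|a^T\pi|\le\Sigma+2E$. Every other vector therefore has $|a^Tv|\le2(\Sigma+2E)+E$, which proves (\ref{dom}).

Finally, $|\pi_1|$ lies in $(\eta,B]$ and at least doubles at each change. A new vector is retained only if the pivot changes or the lower rule retains a new vector. The count follows after enlarging $C_p$. \hfill$\Box$

Choose a sampling period $h\in(0,1]$ and put $t_i:=ih$. At $t_i$, $i\ge1$, one resettable integrator provides
\begin{equation*}
\hat y:=\frac1h\Big(x_n(t_i)-x_n(t_{i-1})-\int_{t_{i-1}}^{t_i}(\bm b^T\Lambda\x+u)\,dt\Big).
\end{equation*}
This is the mean of $f(\x,W^*)+d$ over the last period, so
\begin{equation}\label{yhat}
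|\hat y-f(\x(t_i),W^*)|\le ch+\delta .
\end{equation}
It is used only to select samples. With a small constant $c_1\in(0,1)$ fixed in Lemma 2, put
\begin{equation*}
\ell:=(c_1\mu)^{1/k},\qquad\eta:=c_1\mu\ell\ \ge c_1^2\mu^2 .
\end{equation*}
A sample $(\x,\hat y)$ is offered to copies of the rule of Lemma 1 as follows. The construction combines piecewise Taylor approximation \cite{KT} with linearization by monomials \cite{AHV}.

\begin{itemize}
\item If $n\le N$, attach a copy to each point of an $\ell$-net of $\{\|\x\|\le R\}$. Only the copy at the net point $\x_0$ nearest to $\x$ reads the sample. Its vector $v$ lists the monomials of $\x-\x_0$ of degree at most $k-1$.
\item If $n>N$, attach a copy to each point $W_0$ of an $\ell$-net of $\Omega$. Every copy reads the sample. Its vector $v$ lists the Taylor coefficients of $f(\x,\cdot)-\hat y$ at $W_0$ up to degree $k$.
\end{itemize}

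In both cases the net can be chosen with at most $c\ell^{-m}$ points, $\|v\|\le c$, and the dimension $p$ depends only on $n,N,k$. The slots store the samples themselves, and together they form the \emph{stack}. Thus the stack has at most $c\ell^{-m}$ slots, and a new sample enters it at most
\begin{equation}\label{M}
M:=c\,\ell^{-m}\log(2+c/\eta)
\end{equation}
times. Neither number depends on $h$. Let $j$ index the stack, and put $\nu:=\mu/(4C_p)$.

\textbf{Lemma 2}: The constant $c_1$ can be chosen independently of $\mu$ so that the following holds for $h,\delta\le\eta$. Suppose that (\ref{IE}) holds and that the samples at $t_1,\dots,t_i$ have been offered, where $i\ge1$ and $t_i\ge T_e$. Then
\begin{equation}\label{level}
\max_j|D(\x_j,W)|\ge\nu\|W-W^*\|,\quad\forall W\in\Omega.
\end{equation}

\emph{Proof:} In this proof $c$ is also independent of $c_1$. Fix $W$ and put $w:=\|W-W^*\|$. Since
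\begin{equation}\label{Dint}
D(\x,W)=\int_0^1\Phi\big(\x,W^*+\tau(W-W^*)\big)^Td\tau\,(W-W^*),
\end{equation}
the $\x$-derivatives of $D$ of orders $0,\dots,k-1$ and their Lipschitz constants are at most $cw$. By (\ref{IE}), for small $c_1$ some offered sample has $|D(\x,W)|\ge(\mu-ch)w\ge\mu w/2$.

We claim that there are a copy that has read this sample and a vector $a$ such that all samples read by that copy satisfy
\begin{equation}\label{approx}
|a^Tv-D(\x,W)|+\eta\|a\|\le E:=cc_1\mu w .
\end{equation}

If $n\le N$, let $a$ list the Taylor coefficients of $D(\cdot,W)$ at $\x_0$. Then $\|a\|\le cw$ and the remainder is at most $c\ell^kw$, which gives (\ref{approx}).

If $n>N$, take a net point with $\|W-W_0\|\le\ell$, and let $\psi(W)$ list the monomials of $W-W_0$ up to degree $k$. When $w\ge\ell$, take $a=\psi(W)$. By (\ref{yhat}), the left side of (\ref{approx}) is at most
\begin{equation*}
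c\ell^{k+1}+ch+\delta+c\eta\le cc_1\mu\ell\le cc_1\mu w .
\end{equation*}
When $w<\ell$, take $a=\psi(W)-\psi(W^*)$. Then $\|a\|\le cw$ and $\hat y$ cancels. The segment from $W^*$ to $W$ lies within $2\ell$ of $W_0$. On it, the gradient of the Taylor polynomial differs from $\Phi$ by at most $c\ell^k$. Integrating along the segment gives (\ref{approx}).

Now (\ref{dom}) and (\ref{approx}) yield
\begin{equation*}
\mu w/2-E\le C_p\big(\max\nolimits_j|D(\x_j,W)|+E\big).
\end{equation*}
Choosing $c_1$ so that $(1+C_p)E\le\mu w/4$ proves (\ref{level}). \hfill$\Box$

The error in (\ref{yhat}) would leave a permanent bias if $\hat y$ were used for estimation. Therefore, when the sample $\x_j=\x(t_i)$ enters the stack, the input is held at $u_j:=u_c(t_i)$ on $[t_i,t_{i+1})$. These are the hold periods. The sample is completed by storing $u_j$ and
\begin{equation*}
y_j:=\bm b^T\big(\x(t_{i+1})-\x_j\big)/h .
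\end{equation*}
As in shooting methods \cite{Bock}, $y_j$ is compared with
\begin{equation*}
g_j(W):=\bm b^T\big(\xi_W(h)-\x_j\big)/h,
\end{equation*}
where $\dot\xi_W=\Lambda\xi_W+\bm b(f(\xi_W,W)+u_j)$ and $\xi_W(0)=\x_j$. Because the input was held, the function $g_j$ is determined by the stored numbers $\x_j,u_j$.

For small $h$, these solutions stay in $\{\|\x\|\le R+1\}$ on $[0,h]$, and $\|\xi_W-\x_j\|\le ch$. Gronwall's inequality gives $\|\xi_W-\xi_{W'}\|\le ch\|W-W'\|$ and $\|\x(t_{i+1})-\xi_{W^*}(h)\|\le ch\delta$. Moreover, $g_j(W)-g_j(W')$ is the mean over $[0,h]$ of
\begin{equation*}
\bm b^T\Lambda(\xi_W-\xi_{W'})+f(\xi_W,W)-f(\xi_{W'},W'),
\end{equation*}
and $f(\cdot,W)-f(\cdot,W')$ is $c\|W-W'\|$-Lipschitz, as in (\ref{Dint}). Hence there is a known constant $L\ge1$, of the same kind as $c$, such that for $W,W'\in\Omega$,
\begin{align}
&|y_j-g_j(W^*)|\le L\delta,\label{ga}\\
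&|g_j(W)-g_j(W')-f(\x_j,W)+f(\x_j,W')|\notag\\
&\hspace{3.5cm}\le Lh\|W-W'\|.\label{gb}
\end{align}
Enlarge $L$ so that it also bounds $\|\Phi\|$ and the Lipschitz constant of $\Phi$ in $W$. Each $g_j$ is then $2L$-Lipschitz.

\subsection{Composite Learning Control Design}

Put $\rho:=\nu/(8NL)$ and $\omega:=\nu\rho/12$, and fix an ordered $\omega/(4L)$-net of $\Omega$. Call a point $W$ of this net \emph{admissible} if $\max_j|y_j-g_j(W)|\le\omega$. The stack \emph{passes the test} if an admissible point exists and the first such point $W_c$ has two properties:
\begin{itemize}
\item[(a)] All admissible points lie within $\rho/2$ of $W_c$.
\item[(b)] For some $N$ stored samples, the matrix $H$ with rows $\Phi(\x_j,W_c)^T$ has smallest singular value at least $\nu/(2\sqrt N)$.
\end{itemize}

At each $t_i$, the controller completes the pending sample, if there is one, and runs the test. If the test fails, it offers the new sample. Let $T_s\le\infty$ be the first instant at which the test is passed. Recording stops at $T_s$.

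Let $y$ and $g$ collect $y_j$ and $g_j$ for the $N$ samples in (b). Let $\Pi$ be the nearest-point projection onto the convex set $\Omega_s:=\{W\in\Omega:\|W-W_c\|\le\rho\}$. With $G(W):=W+H^{-1}(y-g(W))$, the prediction error is
\begin{equation}\label{eps}
\bm\epsilon:=\begin{cases}0,&t<T_s,\\ \Pi\,G(\Pi\hat W)-\hat W,&t\ge T_s.\end{cases}
\end{equation}
Parameter grids and Newton-type inversion have been used under PE-type conditions in \cite{Chong} and \cite{Grip}, respectively.

\textbf{Lemma 3}: Let $h\le\rho$ and $L\delta\le\omega/2$. A completed stack that satisfies (\ref{level}) passes the test. Whenever the test is passed, whether or not (\ref{level}) holds,
\begin{equation}\label{contr}
\|\bm\epsilon-\tilde W\|\le\|\tilde W\|/2+2NL\delta/\nu,\quad\forall t\ge T_s .
\end{equation}

\emph{Proof:} By (\ref{ga}), the net point nearest to $W^*$ has residuals at most $L\delta+\omega/2\le\omega$. It is therefore always admissible.

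Suppose that (\ref{level}) holds. By (\ref{ga}) and (\ref{gb}), each admissible $W$ satisfies $(\nu-Lh)\|W-W^*\|\le3\omega/2$. Since $Lh\le\nu/2$, this gives $\|W-W^*\|\le\rho/4$, which proves (a).

Letting $W\to W^*$ in (\ref{level}) gives $\max_j|\Phi(\x_j,W^*)^Tv|\ge\nu\|v\|$ for all $v$ pointing into $\Omega$. These vectors include an open half-space, so the inequality holds for all $v$ by symmetry and continuity. Thus $\max_j|\Phi(\x_j,W_c)^Tv|\ge\nu\|v\|/2$. Choose the $N$ rows that maximize $|\det H|$. By Cramer's rule, every other row is a combination of them with coefficients in $[-1,1]$. Hence $\sqrt N\|Hv\|\ge\nu\|v\|/2$, which proves (b).

Now suppose only that the test is passed. By (a), $\|W^*-W_c\|\le\omega/(4L)+\rho/2\le\rho$, so $W^*\in\Omega_s$. For $W\in\Omega_s$,
\begin{align*}
H(G(W)-W^*)={}&y-g(W^*)\\&+g(W^*)-g(W)-H(W^*-W).
\end{align*}
By (\ref{ga}), (\ref{gb}) and the Lipschitz bound on $\Phi$, each entry on the right has modulus at most $L\delta+L(h+\rho)\|W-W^*\|$. Property (b) gives $\|H^{-1}z\|\le(2N/\nu)\|z\|_\infty$. Therefore
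\begin{equation*}
\|G(W)-W^*\|\le\|W-W^*\|/2+2NL\delta/\nu .
\end{equation*}
Since $\Pi$ is nonexpansive and fixes $W^*$, (\ref{contr}) follows. \hfill$\Box$

We can now state the main result.

\textbf{Theorem 1}: Let Assumption 1 hold and fix the gains. There is a constant $c_0\ge1$ such that, for each $\mu\in(0,1]$ and all $h$ below a positive bound depending on $\mu$, the controller above has at most $c_0\mu^{-m/k}$ states. For all $W^*,\hat W(0)\in\Omega$ and all disturbances with $\delta\le\mu^2/c_0$, it has the following properties.
\begin{enumerate}
\item The solution exists for all $t\ge0$, and all signals are bounded. There are at most $c_0\mu^{-m/k}\log(2/\mu)$ hold periods.
\item If $\x(\cdot)$ is of IE with level $\mu$ up to $T_e$, then $T_s\le T_e+2h$.
\item If $T_s<\infty$, then with $k_s$ from (\ref{ks}),
\begin{equation*}
V(t)\le e^{-k_s(t-T_s)}V(T_s)+c_0\delta^2/\mu^2,\quad\forall t\ge T_s .
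\end{equation*}
\end{enumerate}
In particular, under (\ref{IE}) and $d=0$, both $\e$ and $\tilde W$ converge exponentially to zero at a rate independent of $\mu$.

\emph{Proof:} Each slot stores $\x_j,\hat y_j,u_j,y_j$ and an occupancy flag. The number of other states does not depend on $\mu$. This gives the stated order. Since $\eta$ and $\omega$ are at least constant multiples of $\mu^2$, the conditions on $\delta$ in Lemmas 2 and 3 hold when $c_0$ is large. Their conditions on $h$ hold when $h$ is small.

Firstly, consider the maximal interval $[0,T)$ on which $V<V_0+1$. By (\ref{dV2}), $\max\{V-V_0,0\}$ does not increase outside the hold periods. There are at most $M$ such periods, and $\dot V\le c$ on them. Thus $V\le V_0+cMh$. Since $M$ does not depend on $h$, we may require $cMh\le1/2$, and then $T=\infty$. Together with (\ref{M}), this proves 1).

Secondly, let $i\ge1$ be the first index with $t_i\ge T_e$. If the test has not been passed by $t_i$, the samples at $t_1,\dots,t_i$ have all been offered. Lemma 2 gives (\ref{level}), so by Lemma 3 the test is passed at $t_{i+1}\le T_e+2h$. This proves 2).

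Thirdly, there are no hold periods after $T_s$. With $\Delta:=2NL\delta/\nu$, (\ref{contr}) gives
\begin{equation*}
\tilde W^T\bm\epsilon\ge\tfrac12\|\tilde W\|^2-\Delta\|\tilde W\|\ge\tfrac38\|\tilde W\|^2-2\Delta^2 .
\end{equation*}
By (\ref{dV}), $\dot V\le-k_sV+2k_w\Delta^2+c_d\delta^2$, and integration proves 3). \hfill$\Box$

The excitation can also be imposed on the reference, so that $\mu$ is available before operation.

\textbf{Corollary 1}: Let Assumption 1 hold with $d=0$ and $\e(0)=0$, and let $\x_r(\cdot)$ be of IE with level $2\mu$ up to $T_e$. Take $k_w=1/\gamma$ with $\gamma$ sufficiently large, and then $h$ sufficiently small. Then $V$ decays at the rate $k_s$ on $t\ge T_e+2h$.

\emph{Proof:} Here $k_s\le1/2$ does not depend on $\gamma$, and $V(0)\le2c_w^2/\gamma$. The argument for 1) gives $V\le6c_w^2/(\gamma k_s)+cMh$. Thus $\sup_t\|\e(t)\|$ can be made arbitrarily small. By (\ref{Dint}), $|D(\x,W)-D(\x_r,W)|\le\mu\|W-W^*\|$ then holds at all times. So (\ref{IE}) holds and Theorem 1 applies. \hfill$\Box$

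\subsection{Required Number of States}

We now show that the growth of the order as $\mu\to0$ is inherent in learning by observation, even if $\dot x_n$ is measured. In this subsection $d=0$.

\textbf{Definition 2}: An \emph{observing estimator of order $n_e$} reads the continuous signals $(\x,u,\dot x_n)$ and does not influence them. For each $T$, its state $z(T)\in\R^{n_e}$ is a function of the record on $[0,T]$. Its estimate at any $t\ge T$ is determined by $z(T)$ and the record on $[T,t]$. It is \emph{piecewise continuous}: the records on $[0,T]$, with the uniform norm, are covered by countably many closed sets on each of which $z(T)$ is continuous.

The definition covers locally Lipschitz differential equations combined with continuous reset maps that are chosen at sampling instants by comparing continuous quantities. Indeed, each sequence of outcomes defines a locally closed set of records, which is a countable union of closed sets. Some continuity is needed, since otherwise one real number could encode a whole record.

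\textbf{Theorem 2}: Let $n\ge2$, $N,k\ge1$ and $c_w=1$, and let (\ref{plant}) be a chain of integrators. There are positive constants $\bar R,\bar L,\bar c,\bar\mu$, depending only on $n,N,k$, such that the following holds for trajectories with $\|\x\|,|u|\le\bar R$. Let $\mathcal F$ be the class of $\mathcal C^\infty$ functions $f$ whose derivatives of orders $0,\dots,k+1$ are bounded by $\bar L$ on $\R^n\times\Omega$.
\begin{enumerate}
\item For each $\mu\le\bar\mu$ and each $f\in\mathcal F$, some observing estimator of order at most $\bar c\,\mu^{-m/k}$ converges to $W^*$ on all trajectories of IE with level $\mu$.
\item For each $\mu\le\bar\mu$ there is $f\in\mathcal F$ for which every observing estimator with this property has order at least $\mu^{-m/k}/\bar c$.
\item There is one $\mathcal C^\infty$ function $f$ for which no observing estimator of finite order converges on all trajectories of IE with some positive level.
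\end{enumerate}

\emph{Proof:} Firstly, for 1), use the preceding construction without holding the input. Let $\hat y$ and $y_j$ be the measured values of $f(\x,W^*)=\dot x_n-u$, put $g_j:=f(\x_j,\cdot)$, and set $\dot{\hat W}=\bm\epsilon$. Lemmas 2 and 3 use only bounds on $\x$ and $\dot\x$, together with (\ref{yhat}), (\ref{ga}) and (\ref{gb}), which now hold trivially. Hence (\ref{contr}) gives $\tilde W\to0$. All decisions are comparisons at sampling instants, so Definition 2 is met. The constants are uniform over $\mathcal F$, for any $\bar R$ and $\bar L$.

Secondly, we construct trajectories that display $q$ numbers before revealing which one matters. This adapts the index problem of communication complexity \cite{KNR}, with a dimension count in the spirit of \cite{DHM}. Distances in the rest of the proof are in the maximum norm.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and positive exactly on $(-1,1)$. For a vector, $\chi$ denotes the product of its values at the entries. A smooth function $x_1(t)$ determines a trajectory through $x_l=x_1^{(l-1)}$, with input $u=\dot x_n-f(\x,W^*)$. For $\zeta\in\R^n$ consider the loop
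\begin{equation*}
x_1(t)=\chi(t/2)\,[e^{\Lambda t}\zeta]_1,\qquad|t|\le2 .
\end{equation*}
It begins and ends at rest at the origin. For $|t|\le1$ it equals $e^{\Lambda t}\zeta$, so $x_n=\zeta_n$ there. For $\zeta=\bm b$, $x_1$ vanishes only at $t=0,\pm2$, so this loop meets the point $\bm b$ only at $t=0$.

By compactness there are small $r_0,r_1\in(0,\frac14)$ with the following properties for every $\zeta\in Z:=\{\zeta:\zeta_{n-1}=0,\ \|\zeta-\bm b\|_\infty\le r_1\}$. The loop is within $r_0$ of $\bm b$ for $|t|\le r_1$, and farther than $3r_0$ from $\bm b$ for $1\le|t|\le2$. The map $(t,\zeta)\mapsto e^{\Lambda t}\zeta$ on $[-1,1]\times Z$ has the inverse $t=x_{n-1}/x_n$, $\zeta=e^{-\Lambda t}\x$. Let $c_2\ge1$ be a Lipschitz constant of this inverse.

Choose points $(\tau_i,\zeta^i)\in[-r_1,r_1]\times Z$, with finitely many distinct $\zeta^i$, and radii $\ell_i\le r_0/(8c_2)$. Require for $i\ne j$ that $\zeta^i$ and $\zeta^j$ be more than $5c_2(\ell_i+\ell_j)$ apart, or else be equal with $|\tau_i-\tau_j|>5c_2(\ell_i+\ell_j)$. Put $p^i:=e^{\Lambda\tau_i}\zeta^i$. The cubes $X_i$ of radius $\ell_i$ about $p^i$ are disjoint and lie in $\{x_n>1/2\}$.

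Run once through the loop of each distinct $\zeta^i$, finishing at a time $T$. For $\theta\in[-\theta_0,\theta_0]^q$ and each $i\le q$, add to $x_1$, on the loop of $\zeta^i$, the term
\begin{equation*}
\theta_i\ell_i^n\,\varphi\Big(\frac{t-\tau_i}{\ell_i}\Big),\qquad\varphi(\tau):=\chi\Big(\frac{\tau}{4c_2}\Big)\frac{\tau^{n-1}}{(n-1)!}.
\end{equation*}
These terms have disjoint supports. For a small constant $\theta_0\le1/4$, the $i$th term moves $\x$ by at most $\ell_i/4$ and $\dot x_n$ by at most $1$.

On the support of a term $j\ne i$, the unperturbed trajectory is at least $5\ell_i+\ell_j$ away from $p^i$, so the perturbed one misses $X_i$. At other times, the perturbed trajectory can be in $X_i$ only if the unperturbed one is within $2\ell_i$ of $p^i$. This happens only on the loop of $\zeta^i$ with $|t-\tau_i|\le2c_2\ell_i$, where $\varphi^{(n-1)}=1$. Consequently,
\begin{equation}\label{gate}
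x_n-p^i_n=\ell_i\theta_i\quad\text{whenever }\x\in X_i .
\end{equation}

Let $R_0$ be a common bound for $|x_1|$ on all perturbed loops. After $T$, let $x_1$ rise smoothly to $R_0+3N$ and stop, so slowly that $|x_n|\le1/2$. This last motion is independent of $\theta$ and avoids every $X_i$.

Thirdly, we define $f$. Choose points $w^i$ with $\|w^i\|\le1/2$ such that the cubes of radius $\ell_i$ about them are disjoint. Let $S_1(W)$ be a smooth function of $W_1$ that is constant on each interval $|W_1-w^i_1|\le\ell_i/4$, and let $S_l(W):=W_l$ for $l\ge2$. With amplitudes $a_0,a_i>0$, put
\begin{align*}
f={}&\sum_ia_i\,\chi\Big(\frac{\x-p^i}{\ell_i}\Big)\chi\Big(\frac{W-w^i}{\ell_i}\Big)\big(W_1-w^i_1-x_n+p^i_n\big)\\
&+a_0\sum_{l=1}^N\chi(x_1-R_0-3l)\,S_l(W).
\end{align*}
Let $W^i(\theta)$ be $w^i$ with $\ell_i\theta_i$ added to its first entry. By (\ref{gate}) and the disjointness of the cubes, $f(\x(t),W^i(\theta))=0$ on $[0,T]$ for every $i\le q$. Thus, if $W^*=W^i(\theta)$, the record on $[0,T]$ depends continuously on $\theta$ and not on $i$. The record after $T$ depends on $i$ and not on $\theta$.

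Suppose that $n_e<q$. By Baire's theorem, $z(T)$ is continuous on a nonempty open subset of the $\theta$-cube. By invariance of domain, it is not injective there. Take $\theta,\theta'$ with the same $z(T)$ and with $\theta_i\ne\theta'_i$ for some $i$. The experiments with $W^*=W^i(\theta)$ and $W^*=W^i(\theta')$ give identical estimates after $T$, so the estimator fails on one of them. It remains to choose the free data and verify IE.

For 2), take $\ell_i=\ell$ and $a_0=a_i=\ell^k$, where now $\ell^k=3\sqrt N\mu$. Place $(\tau_i,\zeta^i)$ on a grid of spacing $11c_2\ell$ in the $n$-dimensional box $[-r_1,r_1]\times Z$, and take $w^i\in3\ell\,\mathbb Z^N$. For small $\mu$ there is room for $q\ge\ell^{-m}/c$ indices. Let $S_1(W):=\ell S(W_1/\ell)$, where
\begin{equation*}
S(\tau):=\tau-\sum_{j\in\mathbb Z}(\tau-3j)\,\chi\big(2(\tau-3j)\big).
\end{equation*}
Then $S(\tau+3)=S(\tau)+3$, $S=0$ on $[-\frac14,\frac14]$, and $|S(\tau)|\ge|\tau|/2$ for $|\tau|\ge\frac12$. The function $f$ is bounded, and its derivatives of order $j\ge1$ are $O(\ell^{k+1-j})$. So $f\in\mathcal F$ for a suitable $\bar L$, and $\x$ and $u$ are bounded independently of $\mu$.

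Let $W^*=W^i(\theta)$. If $\|W-w^i\|_\infty\le\ell/2$, then $D=\ell^k(W_1-W_1^*)$ at time $\tau_i$ of the loop of $\zeta^i$. Also $D=\ell^k(W_l-W_l^*)$ at $x_1=R_0+3l$ for $l\ge2$. If instead $\|W-w^i\|_\infty>\ell/2$, the points $x_1=R_0+3l$, $1\le l\le N$, give
\begin{equation*}
\max_t|D|\ge\tfrac12\ell^k\|W-w^i\|_\infty\ge\tfrac13\ell^k\|W-W^*\|_\infty .
\end{equation*}
In both cases (\ref{IE}) holds with level $\mu$. This proves 2).

For 3), take $\zeta^i=\bm b$, $\tau_i=2^{-i}r_1$, $w^i=[2^{-i},0,\dots,0]^T$ and $\ell_i=2^{-i}\ell$ for all $i\ge1$, with $\ell$ small and fixed. Let $a_0=1$, and let $a_i$ decrease so fast that the series converges with all derivatives. Let $dS_1/dW_1\ge0$ vanish exactly on the closure of the union of the intervals $|W_1-2^{-i}|\le\ell_i/4$. Enlarge $\bar R$ if necessary.

For $\|W-w^i\|_\infty\le\ell_i/2$ we get $\max_t|D|\ge\min\{a_i,1\}\|W-W^*\|_\infty$ as before. On the compact set of $W\in\Omega$ with $\|W-w^i\|_\infty\ge\ell_i/2$, the continuous function $\max_l|S_l(W)-S_l(W^*)|$ is positive. So each experiment is of IE with some positive level. Since $q$ is arbitrary, no finite order suffices. \hfill$\Box$

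The lower bounds do not apply to controllers that steer the plant in order to revisit informative states. They are also not asserted for $n=1$, or under the extra assumption that all the excitation falls within a window of known length.

\section{Application to Inverted Pendulum}

Take the double integrator and the reference model used in \cite{Pan}, with $\x(0)=\x_r(0)=[1,1]^T$, $d=0$, and $r=0$ on $[0,20)$. On that interval, $x_{r1}(t)=(1+2t)e^{-t}$. Let $c_w=2$ and
\begin{equation*}
f=W_1\sin x_1+W_2|x_2|x_2+(3+W_3)\,\beta(8x_1-4-W_4),
\end{equation*}
where $\beta(\tau):=(\max\{1-\tau^2,0\})^2$. The last term is a localized detent torque of unknown strength and position.

Assumption 1 holds with $k=1$. The function $f$ is not monotone, convex, concave or analytic in $W_4$. It is not separable either, since distinct translates of $\beta$ are linearly independent. The detent acts only for $x_1\in[1/8,7/8]$, so it gives no information once the pendulum has settled upright.

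We check that $\x_r$ is of IE up to $T_e=5$, with a level independent of $W^*$. The reference passes $x_1=1$ once with positive and once with negative velocity. The detent vanishes there, so these two points determine $W_1$ and $W_2$. Since $x_{r1}(5)=11e^{-5}<1/8$, the reference then sweeps the whole detent, whose height and center determine $W_3$ and $W_4$. Thus distinct parameters give distinct functions $f(\x_r(\cdot),W)$ on $[0,5]$.

The same argument, with the linear independence of $\beta$ and $\beta'$ and the bound $3+W_3\ge1$, shows that the vectors $\Phi(\x_r(t),W)$, $t\in[0,5]$, span $\R^4$ for every $W\in\Omega$. Now suppose that
\begin{equation*}
\max_{0\le t\le5}|f(\x_r(t),W)-f(\x_r(t),W')|\,/\,\|W-W'\|
\end{equation*}
tends to zero along a sequence of pairs in $\Omega$. Pass to a subsequence along which $W$, $W'$ and the unit vector along $W-W'$ converge. Distinct limits of $W$ and $W'$ contradict the first property, and equal limits contradict the second.

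The quotient is therefore at least $2\mu$ for some $\mu\in(0,1]$. By Corollary 1, a single finite-order controller makes $\e$ and $\tilde W$ converge exponentially from $t=5+2h$ onward, for all $W^*,\hat W(0)\in\Omega$ and without measuring acceleration.

\section{Conclusion}

Composite learning has been extended from linear parameterizations to all matched uncertainties that are locally Lipschitz together with their parameter gradients. Under IE of a prescribed level $\mu$ and known bounds on the initial state and the reference, a derivative-free controller with $O(\mu^{-\min\{n,N\}/k})$ states gives exponential convergence. Disturbances of size $\delta\le\mu^2/c_0$ leave a residual error of order $\delta/\mu$. For observing estimators and $n\ge2$, the number of states is optimal in the worst case, and the prescribed level cannot be dispensed with. The test examines $O(\mu^{-2N})$ grid points and has been treated as instantaneous. Reducing this cost and allowing noise in the state measurement remain open.

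\end{document}
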